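# HOW MUCH OF THE BOOTSTRAP FOLLOWS FROM HELLINGER REGULARITY?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $T_n$ be a real-valued estimator of $\nu(P)$. Suppose that $\sqrt n(T_n-\nu(P_n))$ has the same limit law along every sequence of probability measures $P_n$ converging to $P_0$ in the Hellinger metric. For $P_0$ not purely atomic, we determine the resample sizes $m\le n$ for which this forces the $m$ out of $n$ bootstrap, with replacement, to work.

The bootstrap distribution is correct up to translation if $m=o(n^{2/3})$. The translation is then negligible if $\nu$ is compactly differentiable, and for arbitrary $\nu$ it is negligible if $m=O(n^{1/2})$. For estimators with bounded influence the two ranges become $o(n^{4/5})$ and $O(n^{2/3})$. None of these ranges can be enlarged. The main tool is a coupling of a bootstrap sample with an iid sample from a random law close to $P_0$.

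We also treat the converse for the empirical measure indexed by a countable, uniformly bounded class. Here validity of the bootstrap at $P_0$ implies regularity within Hellinger distance $o(n^{-1/4})$, and in general no further. Validity at every $P$ is equivalent to Hellinger regularity at every $P$.

*Key Words and Phrases:* bootstrap, coupling, Donsker class, Hellinger metric, regular estimators, ties, uniformity.

**Outline**

0. Introduction
1. Regularity and the bootstrap
   - a. A bootstrap sample as a sample from a nearby law
   - b. From regularity to the bootstrap
   - c. Sharpness
   - d. From the bootstrap to regularity: the empirical measure
2. An example
3. Proofs for section 1

References

## 0. Introduction.

The bootstrap is usually justified by showing that a limit theorem survives perturbation of the underlying distribution; see Beran (1984) and Romano and Shaikh (2012). In smooth parametric models, regularity of an estimator and consistency of the parametric bootstrap are essentially the same property (Beran (1997)). Fang and Santos (2019) obtain a similar equivalence for directionally differentiable maps.

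Sheehy and Wellner (1988), referred to below as SW, develop the two properties side by side for general empirical measures and functions of them. They call an estimator *Hellinger regular* if its limit law is the same along all sequences $P_n$ converging to $P_0$ in the Hellinger metric, however slowly. Their regularity and bootstrap theorems for the delta method have parallel proofs, but neither is deduced from the other. In remark 1 of their section 3 they ask for an example in which Hellinger regularity holds and the bootstrap fails.

We give such an example in section 2. Our main concern is a different question.

> For which resample sizes $m$ does Hellinger regularity, by itself, force the bootstrap to work?

Any estimator with a limit law can be bootstrapped when $m=o(n^{1/2})$, because the resample then contains no repetitions (Politis and Romano (1994)). Bickel, Götze, and van Zwet (1997) reach $m=o(n)$ by assuming that repetitions have little effect on the statistic. One might expect Hellinger regularity to add nothing to this. If $P_0$ is nonatomic, then the empirical measure is singular with respect to $P_0$, and so lies at the largest possible Hellinger distance from it.

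A sample of size $m$ need not reveal this distance. Theorem 1.1 shows that a bootstrap sample can be imitated by an iid sample from a random law whose distance from $P_0$ is only slightly larger in order than
$$m^{3/2}/n .$$
A small atomic contamination of $P_0$ reproduces the pairs of equal values in the resample, and is betrayed only by its triples.

It follows (theorem 1.2) that a real-valued estimator which is Hellinger regular in the model of all probability measures can be bootstrapped, up to a translation, when $m=o(n^{2/3})$. The translation is negligible if the parameter is differentiable or if $m=O(n^{1/2})$. The theorem also covers smaller neighborhoods and estimators with limited sensitivity to single observations. Theorem 1.3 shows that its conditions are necessary at every $P_0$ which is not purely atomic. By theorem 1.4, even uniform convergence over a large fixed neighborhood of a nonatomic $P_0$ does not raise the exponent $2/3$.

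Theorem 1.5 goes in the other direction. It identifies the neighborhoods on which the empirical measure, indexed by a countable, uniformly bounded class, is regular.

All of these results are stated in section 1 and proved in section 3. Earlier work is discussed further in the remarks at the end of section 1.

## 1. Regularity and the bootstrap

Let $(A,\mathcal A)$ be a standard Borel space and let $\mathbf M$ be the set of all probability measures on it. Write
$$H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2,\qquad Pf=\int f\,dP .$$
The empirical measure of $X_1,\dots,X_n$ is $\mathbb P_n$. Given the data, $X_1^\#,\dots,X_m^\#$ are iid $\mathbb P_n$. In all limit statements $m=m(n)\le n$ and $m\to\infty$.

### a. A bootstrap sample as a sample from a nearby law

For $P\in\mathbf M$, $0<\varepsilon\le1$ and $z\in A^N$, set
$$Q_z=(1-\varepsilon)P+\frac{\varepsilon}{N}\sum_{j=1}^N\delta_{z_j}. \tag{1}$$
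Then $H^2(Q_z,P)\le2\varepsilon$ for every $z$.

**Theorem 1.1.** *Let $1\le N\le n$, $\varepsilon=(N/n)^{1/2}$, and $x=m^3/(\varepsilon n^2)$. For every $P\in\mathbf M$ there are random vectors $X^\#,Y\in A^m$ on one probability space such that:*

*(i) $X^\#$ has the unconditional law of a bootstrap sample drawn from $n$ iid $P$ observations.*

*(ii) $Y$ has the law $\int Q_z^m\,dP^N(z)$.*

*(iii) $E\,\#\{i:X_i^\#\ne Y_i\}\le4x+2\sqrt x$.*

### b. From regularity to the bootstrap

Let $\nu:\mathbf M\to R$, and let $T_n:A^n\to R$ be measurable. Write $J_n(P)$ for the law of $\sqrt n(T_n-\nu(P))$ under $P^n$. We use a number $\kappa$ and a nonincreasing sequence $r=\{r_n\}$ satisfying
$$0\le\kappa\le\tfrac12,\qquad n^{\kappa-1}\le r_n^2\le1. \tag{2}$$

**Definition 1.1.** $T=\{T_n\}$ is *$r$-regular at $P_0$*, with limit law $L$, if $J_n(P_n)\Rightarrow L$ whenever $P_n\in\mathbf M$ and $H(P_n,P_0)=o(r_n)$.

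The case $r_n\equiv1$ is Hellinger regularity, in the sense of SW, for the model $\mathbf M$. The case $r_n=n^{-1/2}$ says only that $J_n(P_0)\Rightarrow L$, since $P_n^n-P_0^n$ then tends to zero in total variation.

**Definition 1.2.** $T$ has *resistance $\kappa$* if there is a constant $K_0$ such that
$$\min\{1,\sqrt n\,|T_n(u)-T_n(v)|\}\le K_0n^{-\kappa}$$
whenever $u,v\in A^n$ differ in one coordinate.

Every estimator has resistance $0$. Resistance $1/2$ means that one observation can move $T_n$ by at most $O(1/n)$. We call this *bounded influence*.

Let $\hat J_n$ be the conditional law of $\sqrt m\,(T_m(X^\#)-T_n)$ given the data. Let $d$ be the Lévy metric.

**Definition 1.3.** The bootstrap is *consistent* if $d(\hat J_n,L)\to_p0$. It is *consistent up to translation* if $\inf_c d(\hat J_n*\delta_c,L)\to_p0$.

The second property is the one needed to estimate the shape of $L$, or measures of its spread such as the interquartile range.

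Following definition 3.1 of SW, we call $\nu$ *differentiable at $P_0$* if there are a $P_0$-Donsker class $\mathbf F$ and a continuous linear map $\dot\nu$ on $C(\mathbf F,P_0)$ such that
$$\frac{\nu(Q_n)-\nu(P_0)}{t_n}\to\dot\nu(\Delta)$$
whenever $t_n\to0$ and $(Q_n-P_0)/t_n\to\Delta\in C(\mathbf F,P_0)$ in $L_\infty(\mathbf F)$. Here $C(\mathbf F,P_0)$ consists of the bounded functions on $\mathbf F$ that are uniformly continuous for the standard deviation pseudometric of $P_0$.

**Theorem 1.2.** *Suppose that (2) holds, that $T$ is $r$-regular at $P_0$ and has resistance $\kappa$, and that*
$$m^{3-\kappa}=o(n^2r_m^2). \tag{3}$$
*Let the data be iid $P_n$, where $H(P_n,P_0)=o(r_n)$. Then:*

*(i) The bootstrap is consistent up to translation. The convergence is almost sure, whatever the joint distribution of the samples for different $n$.*

*(ii) If also $m^{2-\kappa}=O(n)$, the bootstrap is consistent.*

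*(iii) If $P_n\equiv P_0$ and $\nu$ is differentiable at $P_0$, the bootstrap is consistent.*

In (iii) only the parameter is differentiable. The estimator need not be $\nu(\mathbb P_n)$ or be asymptotically linear, and $L$ need not be normal.

### c. Sharpness

In this subsection the data are iid $P_0$.

**Theorem 1.3.** *Suppose that (2) holds and that $P_0$ is not purely atomic.*

*A. There are a bounded function $f$ and an estimator of $\nu(P)=Pf$ with the following properties. It has resistance $\kappa$ and is $r$-regular at $P_0$ with a nondegenerate normal limit. For every sequence $m$ violating (3), its bootstrap is not consistent even up to translation. If $r_n\equiv1$, this estimator is Hellinger regular at every $P\in\mathbf M$.*

*B. If $\limsup m^{2-\kappa}/n=\infty$, there are a parameter $\nu$ and an estimator of it, Hellinger regular at $P_0$ and of resistance $\kappa$, whose bootstrap is not consistent.*

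Together, theorems 1.2 and 1.3 answer the question of the introduction.

**Corollary 1.1.** *Suppose that $P_0$ is not purely atomic. Each entry below is a necessary and sufficient condition for the conclusion to hold for all $\nu$ and $T$ satisfying the hypothesis.*

| Hypothesis at $P_0$ | Conclusion | Arbitrary $T$ | $T$ of bounded influence |
|---|---|---|---|
| a limit law exists | consistency | $m=o(n^{1/2})$ | $m=o(n^{2/3})$ |
| Hellinger regularity | consistency | $m=O(n^{1/2})$ | $m=O(n^{2/3})$ |
| Hellinger regularity | consistency up to translation | $m=o(n^{2/3})$ | $m=o(n^{4/5})$ |
| Hellinger regularity, $\nu$ differentiable | consistency | $m=o(n^{2/3})$ | $m=o(n^{4/5})$ |

Sufficiency in the first row is the classical argument about repetitions, and is included for comparison.

The exponent $2/3$ does not depend on the use of shrinking neighborhoods. Let $\mathbf P_\eta$ be the set of all $P$ whose atoms have total mass at most $1-\eta$. It contains every law within total variation distance $1-\eta$ of a nonatomic law.

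**Theorem 1.4.** *Suppose that $P_0$ is nonatomic, $0<\eta<1$, $m=o(n)$, and $m/n^{2/3}\to\infty$. There are a bounded $f$ and an estimator $T$ of $Pf$ such that*
$$\sup_{P\in\mathbf P_\eta}Pr_P\{T_n\ne\mathbb P_nf\}\to0,$$
*but the bootstrap for $T$ is not consistent up to translation at $P_0$.*

### d. From the bootstrap to regularity: the empirical measure

Let $\mathbf F$ be a countable class of measurable functions bounded in absolute value by $1$. For data iid $P_n$, put $\mathbb X_n=\sqrt n(\mathbb P_n-P_n)$. Regularity of $\mathbb P_n$ refers to the convergence $\mathbb X_n\Rightarrow\mathbb X_0$ in $L_\infty(\mathbf F)$, where $\mathbb X_0$ is a tight $P_0$-Brownian bridge.

By Giné and Zinn (1990), the bootstrap empirical process with $m=n$ converges to $\mathbb X_0$, for almost every data sequence from $P_0$, if and only if $\mathbf F$ is $P_0$-Donsker. So the converse question is how much regularity follows from the Donsker property. With independent random signs $\sigma_j$, define
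$$w(k)=\sup_{x_1,\dots,x_k\in A}E\Big\|\sum_{j=1}^k\sigma_j\delta_{x_j}\Big\|_{\mathbf F}.$$

**Theorem 1.5.** *Let $\mathbf F$ be countable and bounded by $1$, and let $0<\delta_n\to0$. The following are equivalent:*

*(i) $\mathbb X_n\Rightarrow\mathbb X_0$ for every sequence in $\mathbf M$ with $H(P_n,P_0)\le\delta_n$.*

*(ii) $\mathbf F$ is $P_0$-Donsker and $w(\lceil n\delta_n^2\rceil)=o(\sqrt n)$.*

**Corollary 1.2.** *Let $\mathbf F$ be countable and bounded by $1$.*

*(i) If $\mathbf F$ is $P_0$-Donsker, then $\mathbb X_n\Rightarrow\mathbb X_0$ whenever $H(P_n,P_0)=o(n^{-1/4})$. If $\mathbf F$ consists of the indicators of a class of sets that is not a Vapnik-Chervonenkis class, then $o$ cannot be replaced by $O$.*

*(ii) $\mathbb P_n$ is Hellinger regular at $P_0$ if and only if $\mathbf F$ is $P_0$-Donsker and $w(k)=O(\sqrt k)$.*

*(iii) $\mathbb P_n$ is Hellinger regular at every $P\in\mathbf M$ if and only if $\mathbf F$ is a universal Donsker class, that is, if and only if the bootstrap works at every $P\in\mathbf M$.*

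### Remarks and discussion

1. The comparison of double and triple ties, and the exponent $2/3$ that it produces, come from distribution testing. Batu and Canonne (2017) use them to test whether a law is uniform on an unknown finite set; see also Diakonikolas, Kane, and Stewart (2018). The statistics in theorems 1.3.A and 1.4 are versions of their test. The choice $\varepsilon^2/N=1/n$ in theorem 1.1 is the corresponding matching of second moments. We know of no earlier connection between this exponent and regularity of estimators.

2. If $P_0$ is purely atomic, then $H(\mathbb P_n,P_0)\to0$ a.s. Hellinger regularity then shows directly that $\sqrt m(T_m(X^\#)-\nu(\mathbb P_n))\Rightarrow L$ conditionally, a.s., for every $m\to\infty$. This is why theorem 1.3 excludes such $P_0$.

3. It matters that the model contains the laws (1). Regularity within a model of nonatomic laws places no restriction on the values of $T_n$ at tied samples.

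4. The estimators in theorem 1.3 are built to detect ties. They are symmetric, so for $\kappa=0$ they can be put in the plug-in form studied by SW. If some value occurs exactly once in $u\in A^n$, the empirical measure of $u$ determines $n$, and we may redefine $\nu$ at that measure to be $T_n(u)$. This leaves $\nu$ unchanged near $P_0$, and the samples and resamples involved contain such a value with probability tending to one.

5. For countable bounded classes, corollary 1.2(i) enlarges the radius in theorem 1.4 of SW from $n^{-1/2}$ to $o(n^{-1/4})$, and needs no tangent. Parts (ii) and (iii) replace the entropy hypothesis of their corollary 1.7 by necessary and sufficient conditions. The universal Donsker classes of Dudley (1987) form a strictly larger family than the uniform Donsker classes of Giné and Zinn (1991) and Sheehy and Wellner (1992).

   Two ingredients of these proofs are known. Transfer of equicontinuity to laws dominated by a multiple of $P_0$ is used, for example, by Lin and Han (2026). The relation between universal Donsker classes and type 2 bounds such as $w(k)=O(\sqrt k)$ is due to Zinn (1990).

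## 2. An example

A simple plug-in estimator meets the request of SW. Let
$$\nu(P)=\sum_xP\{x\}^{3/2},$$
the sum being over the atoms of $P$. The power $3/2$ is known to be critical for estimation of power sums on large alphabets (Jiao, Venkat, Han, and Weissman (2015)).

**Proposition 2.1.** *The estimator $\nu(\mathbb P_n)$ has bounded influence and is Hellinger regular at every $P_0\in\mathbf M$. Its limit law is $N(\alpha,\operatorname{Var}_{P_0}\psi_0)$, where $\alpha$ is the mass of the nonatomic part of $P_0$ and $\psi_0(x)=\frac32P_0\{x\}^{1/2}$. The bootstrap with $m=n$ is not consistent at any nonatomic $P_0$.*

**Proof.** One observation moves $\nu(\mathbb P_n)$ by at most $3/(2n)$.

Let $H(P_n,P_0)\to0$. Let $B_n$ be the complement of the set of atoms of $P_n$, and put $\psi_n(x)=\frac32P_n\{x\}^{1/2}$. Convergence in total variation gives $P_n(B_n)\to\alpha$ and $\psi_n\to\psi_0$ uniformly. For $u,p\ge0$,
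$$0\le u^{3/2}-p^{3/2}-\tfrac32p^{1/2}(u-p)\le|u-p|^{3/2}.$$
The observations in $B_n$ are a.s. distinct. Hence
$$\sqrt n(\nu(\mathbb P_n)-\nu(P_n))=\mathbb P_n(B_n)+\mathbb X_n(\psi_n)+\rho_n,\qquad 0\le\rho_n\le\sqrt n\sum_{x\notin B_n}|e_x|^{3/2},$$
where $e_x=\mathbb P_n\{x\}-P_n\{x\}$. Since $E|e_x|\le2P_n\{x\}$ and $Ee_x^2\le P_n\{x\}/n$, the Cauchy-Schwarz and Jensen inequalities give
$$\sqrt n\,E|e_x|^{3/2}\le\min\{\sqrt2\,P_n\{x\},\ n^{-1/4}\}.$$
Use the second bound on a fixed finite set carrying almost all the atomic mass of $P_0$, and the first bound elsewhere. This shows that $E\rho_n\to0$. The limit law now follows from the Lindeberg theorem.

For nonatomic $P_0$ the limit is the point mass at $1$. Let $M_i$ be the number of times $X_i$ is resampled. Then
$$\sqrt n(\nu(\mathbb P_n^\#)-\nu(\mathbb P_n))=n^{-1}\sum_iM_i^{3/2}-1 .$$
This variable is nonnegative, and its mean is at most $(EM_1\,EM_1^2)^{1/2}-1\le\sqrt2-1$. By Fatou's lemma it cannot converge in probability to $1$. $\square$

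## 3. Proofs for section 1

A sample from $Q_z$ can be generated with iid *labels* in $\{0,1,\dots,N\}$. A label $j\ge1$ has probability $\varepsilon/N$ and selects $z_j$. The label $0$ calls for a fresh draw from $P$.

**Proof of theorem 1.1.** Partition $\{1,\dots,m\}$ in two ways. In $\pi$, two positions share a block if they have the same resampling index. In $\pi'$, they share a block if they have the same nonzero label. Both partitions are exchangeable. Assigning independent $P$-distributed values to their blocks produces the laws in (i) and (ii).

Let $R_i$ be the number of the first $i$ resampling indices that repeat an earlier one. Let $R_i'$ be the corresponding number of repeated nonzero labels. Let $B_i\sim\text{Binomial}(i,\varepsilon)$ be the number of nonzero labels among the first $i$. Since $\varepsilon/N=1/(\varepsilon n)$, the conditional probabilities of a repetition at step $i+1$ are
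$$p_i=\frac{i-R_i}{n},\qquad p_i'=\frac{B_i-R_i'}{\varepsilon n}.$$
Generate the two sequences together, one step at a time, so that the two repetition indicators disagree with conditional probability $|p_i-p_i'|$.

In both schemes two given positions share a block with probability $1/n$. So $ER_i$ and $ER_i'$ are at most $i^2/(2n)$. Also $E|B_i-\varepsilon i|\le\sqrt{\varepsilon i}$. Therefore
$$E|R_m-R_m'|\le\sum_{i<m}\Big(\frac{i^2}{2n^2}+\frac{i^2}{2\varepsilon n^2}+\frac{\sqrt{\varepsilon i}}{\varepsilon n}\Big)\le\frac x3+\frac{2\sqrt x}3. \tag{a}$$

Let $t,t'$ count the positions lying in blocks of size at least three. Three given positions share a block with probability $n^{-2}$ in $\pi$, and with probability $\varepsilon^3/N^2=1/(\varepsilon n^2)$ in $\pi'$. Thus
$$Et\le x/2,\qquad Et'\le x/2. \tag{b}$$
Let $D,D'$ count the blocks of size two. Since $0\le R_m-D\le t$, and similarly for $\pi'$,
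$$|D-D'|\le|R_m-R_m'|+\max(t,t').$$

Now retain only the block sizes. Lay out each partition with its pairs first, its singletons next, and its larger blocks last. All but at most
$$2|D-D'|+\max(t,t')\le2|R_m-R_m'|+3(t+t') \tag{c}$$
positions then belong to blocks common to the two partitions.

Apply the same independent uniform permutation to both. By exchangeability this restores their marginal laws. Give each common block the same value in $X^\#$ and $Y$, and fill the other blocks independently. Then (iii) follows from (a), (b), and (c). $\square$

To pass from unconditional to conditional laws we use a U-statistic argument, as in Politis and Romano (1994) and Bickel, Götze, and van Zwet (1997). A U-statistic of order $s$ in $N$ iid variables, with kernel $h$, has variance at most $(s/N)Eh^2$ (Hoeffding (1948)). If $0\le h\le1$, it deviates from its mean by more than $u$ with probability at most $2\exp(-2\lfloor N/s\rfloor u^2)$ (Hoeffding (1963)).

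**Lemma 3.1.** *Let $0<\varepsilon\le1$, $Z\sim P^N$, $\Phi_z(t)=Q_z^m\{T_m\le t\}$, and $\Phi=E\Phi_Z$. For each integer $k\ge1$,*
$$Pr\{\|\Phi_Z-\Phi\|_\infty>2/k\}\le2k^3\varepsilon m/N .$$
*If $m\le N$, this probability is also at most $4k\exp(-2\lfloor N/m\rfloor/k^2)$.*

**Proof.** By monotonicity it suffices to control, within $1/k$, the values and left limits of $\Phi_Z$ at the quantiles of $\Phi$ of orders $1/k,\dots,(k-1)/k$. Each of these is $Q_Z^m(B)$ for a fixed set $B\subset A^m$.

Condition on which positions have nonzero labels and on the partition of those positions, with $s$ blocks say. The distinct labels are then a uniformly chosen ordered $s$-tuple of distinct elements of $\{1,\dots,N\}$. So the conditional probability of $B$, as a function of $Z$, is a U-statistic of order $s$ with kernel in $[0,1]$.

Thus $Q_Z^m(B)$ is a mixture of such U-statistics, and by convexity its variance is at most $Es/N\le\varepsilon m/N$. Chebyshev's inequality gives the first bound. If $m\le N$, the mixture is itself a U-statistic of order $m$ with kernel in $[0,1]$. This gives the second bound. $\square$

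**Proof of theorem 1.2.** Regularity implies that
$$J_{l_n}(Q_n)\Rightarrow L\quad\text{whenever } l_n\to\infty\text{ and }H(Q_n,P_0)=o(r_{l_n}). \tag{a}$$
Indeed, any subsequence has a further subsequence on which $l_n$ is strictly increasing, and the gaps can be filled with $P_0$.

Put $y=m^{3-\kappa}/(n^2r_m^2)$, so that $y\to0$. By (2),
$$y\ge m^2/(n^2r_m^4)\qquad\text{and}\qquad nr_m^4\ge n/m^2 .$$
Together these give $nr_m^4\ge y^{-1/2}$. Choose
$$N=\lfloor y^{1/4}nr_m^4\rfloor,\qquad\varepsilon=(N/n)^{1/2}.$$
Then $N\to\infty$ and, with $x$ as in theorem 1.1,
$$\varepsilon\sim y^{1/8}r_m^2,\qquad xm^{-\kappa}\sim y^{7/8},\qquad(\varepsilon m/N)^2\le(1+o(1))\,y^{3/4}. \tag{b}$$
Form $Q_z$ with $P=P_n$. Since $r_n\le r_m$, we have $\sup_zH(Q_z,P_0)=o(r_m)$.

*Proof of (i).* By lemma 3.1 and (b), there are sets $G_n\subset A^N$, of probability tending to one, on which $\|\Phi_z-\Phi\|_\infty\to0$ uniformly. Choose any $z_n\in G_n$ and put $b_n=\nu(Q_{z_n})$. Applying (a) to $Q_{z_n}$ shows that the vector $Y$ of theorem 1.1 satisfies
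$$\sqrt m\,(T_m(Y)-b_n)\Rightarrow L. \tag{c}$$
By resistance, theorem 1.1, and (b),
$$E\min\{1,\sqrt m\,|T_m(X^\#)-T_m(Y)|\}\le K_0m^{-\kappa}(4x+2\sqrt x)\to0 .$$
So (c) also holds for the unconditional law of $X^\#$.

Now apply the second bound of lemma 3.1 with $(\varepsilon,N)$ replaced by $(1,n)$. Condition (3) implies $m=o(n^{4/5})$, so this bound is summable in $n$ for each $k$. By the Borel-Cantelli lemma,
$$d\big(\mathcal L(\sqrt m(T_m(X^\#)-b_n)\mid\text{data}),\,L\big)\to0\quad\text{a.s.} \tag{d}$$
This proves (i).

Since $m=o(n)$, we have $\sqrt m(T_n-\nu(P_n))\to_p0$. Hence (d) gives
$$d(\hat J_n,L)\le\sqrt m\,|b_n-\nu(P_n)|+o_p(1) \tag{e}$$
for every choice of $z_n\in G_n$.

*Proof of (ii).* Fix $0<\delta<1$ and let $l=\lfloor\delta m\rfloor$. Lemma 3.1 applies to $T_l$ as well, and $r_m\le r_l$. So we can choose $z_n\in G_n$ such that, in addition to (c),
$$\sqrt l\,(T_l(Y_1,\dots,Y_l)-b_n)\Rightarrow L .$$
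Replace by a fresh draw each of $Y_1,\dots,Y_l$ whose nonzero label repeats an earlier one. The result $Y'$ is an iid sample from $P_n$, and the expected number of replacements is at most $l^2/(2n)$. By (a), $\sqrt l(T_l(Y')-\nu(P_n))\Rightarrow L$.

Put $\beta_n=\sqrt l\,(b_n-\nu(P_n))$, and let $\hat L$ be the characteristic function of $L$. For $|t|\le1$ we have $|e^{itu}-e^{itv}|\le2\min\{1,|u-v|\}$. Comparing the two characteristic functions therefore gives, uniformly in $|t|\le1$,
$$|e^{it\beta_n}-1|\,|\hat L(t)|\le K_0\,l^{2-\kappa}/n+o(1)\le K_1\delta^{3/2}+o(1),$$
where $K_1$ does not depend on $\delta$.

Choose $0<t_0\le1$ with $|\hat L|\ge1/2$ on $[0,t_0]$. Note that
$$\sup_{0\le t\le t_0}|e^{it\beta}-1|\ge\tfrac12\min\{1,t_0|\beta|\}.$$
For small $\delta$ it follows that $\limsup|\beta_n|\le4K_1\delta^{3/2}/t_0$. So the right side of (e) is at most $4K_1\delta/t_0+o_p(1)$. Since $\delta$ is arbitrary, (ii) follows.

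*Proof of (iii).* Here $Q_Z=P_0+n^{-1/2}\mathbb X_N$, where $\mathbb X_N$ is the empirical process of $Z_1,\dots,Z_N$. Since $\mathbf F$ is Donsker and $N\to\infty$, there are a compact set $\mathbf K\subset C(\mathbf F,P_0)$ and numbers $\eta_n\to0$ such that, for large $n$, $\mathbb X_N$ is within $\eta_n$ of $\mathbf K$ with inner probability at least $1/2$.

Choose $z_n\in G_n$ with this property. Every subsequence of $\sqrt n(Q_{z_n}-P_0)$ has a further subsequence converging to a point of $\mathbf K$. Differentiability gives $b_n-\nu(P_0)=O(n^{-1/2})$, and (e) completes the proof. $\square$

For theorems 1.3 and 1.4 we fix some notation. Let $A_0$ be the complement of the set of atoms of $P_0$, and let $\alpha=P_0(A_0)>0$. Split $A_0$ into four sets of mass $\alpha/4$. Let $(f,g)$ take the four values $(\pm1,\pm1)$ on these sets and vanish off $A_0$.

For any sample, let $D_j$ be the number of points of $A_0$ that occur exactly $j$ times, and let $D_+=\sum_{j\ge3}D_j$.

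**Lemma 3.2.** *For an iid sample of size $n\ge3$ from $Q$,*
$$\operatorname{Var}D_2\le2ED_2+3ED_3\le n,\qquad\operatorname{Var}D_+\le3ED_+,$$
$$(ED_2)^2\le\frac{3n(n-1)}{2(n-2)}\,u_n(Q)\,ED_+,\qquad\text{where } u_n(Q)=\sum_{x\in A_0}Q\{x\}(1-Q\{x\})^{n-1}.$$

**Proof.** The Efron-Stein inequality states that $\operatorname{Var}V\le\sum_iE(V-V_i)^2$ whenever $V_i$ does not depend on the $i$th observation (Boucheron, Lugosi, and Massart (2013), theorem 3.1). Obtain $V_i$ by deleting that observation. The sum of squares equals $2D_2+3D_3$ for $V=D_2$, and $3D_3$ for $V=D_+$.

For $j\ge2$,
$$ED_j=\binom nj\sum_{x\in A_0}Q\{x\}^j(1-Q\{x\})^{n-j}.$$
By Cauchy-Schwarz, $(ED_2)^2\le\binom n2^2\binom n3^{-1}u_n(Q)\,ED_3$. This gives the last assertion. $\square$

**Lemma 3.3.** *Let the data be iid $P_0$, and put $\lambda=m^2/n$. The counts for the bootstrap sample satisfy*
$$Pr\{D_2^\#\ge\alpha\lambda/16\}\ge\frac{\alpha\lambda}{\alpha\lambda+96}-o(1),\qquad ED_+^\#\le\frac{\lambda^2}{6m}.$$

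**Proof.** The $n'$ observations in $A_0$ are a.s. distinct, and $n'/n\to\alpha$. The conditional mean of $D_2^\#$ is
$$\mu=n'\binom m2n^{-2}(1-1/n)^{m-2}.$$
Since $m\le n$, we have $\mu\ge\alpha\lambda/8$ with probability tending to one. The conditional mean of $3D_3^\#$ is $\mu(m-2)/(n-1)\le\mu$. So, by lemma 3.2, the conditional variance of $D_2^\#$ is at most $3\mu$.

By Cantelli's inequality, $D_2^\#\ge\mu/2$ with conditional probability at least $\mu/(\mu+12)$. Finally, $ED_+^\#\le\binom m3n^{-2}$. $\square$

The next lemma turns a test for ties into a failure of the bootstrap. It uses two bootstrap replicates, a device discussed by Bücher and Kojadinovic (2019).

**Lemma 3.4.** *Let $S_n\in[0,1]$ be a function of $(D_2,D_+)$, and let*
$$T_n=\mathbb P_nf+n^{-1/2}S_n\sin(\sqrt n\,\mathbb P_ng). \tag{4}$$
*If the bootstrap for $T$ is consistent up to translation at $P_0$, with $L=N(0,\alpha)$, then $S_m^\#\to_p0$.*

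**Proof.** Take two conditionally independent resamples, marked $\#$ and $\flat$. Put
$$V=\sqrt m\,(T_m(X^\#)-T_m(X^\flat))=V_1+V_2,\qquad V_1=\sqrt m\,(\mathbb P_m^\#f-\mathbb P_m^\flat f).$$
The hypothesis gives $V\Rightarrow N(0,2\alpha)$. Since $|V_2|\le2$ and $EV_1^4$ is bounded, $EV^2\to2\alpha$. Also $EV_1^2=2\alpha(1-1/n)$.

Given the resampling indices and the values $g(X_i)$, the variable $V_2$ is a.s. determined, while each $f(X_i)$ has mean zero. So $EV_1V_2=0$, and therefore
$$EV_2^2\to0. \tag{a}$$

Let $W$ be the set of indices $i$ with $X_i\in A_0$ that are used exactly once in the first resample and never in the second. Given the data, $|W|$ has mean $n'(m/n)(1-1/n)^{2m-1}$. Its conditional variance is $O(m)$, because each of the $2m$ draws affects it by at most $2$. As $e^{-2}>1/10$, we have $|W|\ge\alpha m/10$ with probability tending to one.

Condition on the resampling indices, on the set $\{i:X_i\in A_0\}$, and on $g(X_i)$ for $i\notin W$. Then
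$$V_2=S_m^\#\sin\Big(c+m^{-1/2}\sum_{i\in W}g(X_i)\Big)-c',$$
where $S_m^\#$, $c$, $c'$ are fixed and the summands are independent signs.

For large $m$ the variance of the sine is bounded away from zero, uniformly in $c$ and in $\alpha/10\le|W|/m\le1$. To see this, pass to a subsequence on which $c$ converges modulo $2\pi$ and $|W|/m$ converges, and apply the central limit theorem. Hence (a) implies $E(S_m^\#)^2\to0$. $\square$

**Proof of theorem 1.3.A.** Use (4) with
$$S_n=\min\{1,\ n^{-\kappa}(K\gamma_n(D_2)-D_+)^+\},\qquad\gamma_n(u)=\min\Big\{u,\frac{u^2}{nr_n^2}\Big\},\qquad K=\frac{512}{\alpha^2}.$$
The function $\gamma_n$ is increasing and has Lipschitz constant $2$. Changing one observation changes $D_2$ by at most $2$ and $D_+$ by at most $1$. Since $\kappa\le1/2$, it follows that $T$ has resistance $\kappa$.

Suppose that $H(P_n,P_0)=o(r_n)$. The atoms of $P_n$ in $A_0$ form a $P_0$-null set, so
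$$u_n(P_n)\le H^2(P_n,P_0)=o(r_n^2).$$
By Markov's inequality and lemma 3.2, $K\gamma_n(D_2)\le o_p(1)\,ED_+$. By Chebyshev's inequality and lemma 3.2, $ED_+\le O_p(1)(1+D_+)$. Hence
$$K\gamma_n(D_2)\le\theta_n(1+D_+)\quad\text{with }\theta_n\to_p0 .$$
When $\theta_n\le1$ this gives $S_n\le\theta_n$. Thus $S_n\to_p0$, and $J_n(P_n)\Rightarrow N(0,\alpha)$ by the Lindeberg theorem.

If $H(P_n,P)\to0$ for some other $P\in\mathbf M$, then still $u_n(P_n)\to0$. Indeed, the terms belonging to any finite set of atoms of $P$ tend to zero, and that set can be chosen so that the remaining atoms of $P_n$ eventually have small total mass. So when $r_n\equiv1$ the same argument gives Hellinger regularity at $P$.

Now suppose that (3) fails. Along a subsequence, $m^{3-\kappa}\ge cn^2r_m^2$ for some $0<c\le1$. With $\lambda=m^2/n$, this says that $\lambda^2/(mr_m^2)\ge cm^\kappa$. By (2) it also implies $\lambda^2\ge cm^{2\kappa}$. Hence
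$$\lambda\ge c,\qquad\gamma_m(\lambda)\ge cm^\kappa .$$
Moreover $\lambda^2/m\le\gamma_m(\lambda)$, because $\lambda\le m$ and $r_m\le1$.

We claim that, along a further subsequence, the event
$$\{D_2^\#\ge\alpha\lambda/16,\quad D_+^\#\le\gamma_m(\lambda)\}$$
has probability bounded away from zero. Apply lemma 3.3. If $\lambda$ stays bounded, the first condition has probability bounded away from zero and the second has probability tending to one. If $\lambda\to\infty$, the first has probability tending to one and the second has probability at least $5/6$. This proves the claim.

Since $\gamma_m(a\lambda)\ge a^2\gamma_m(\lambda)$ for $0\le a\le1$, on this event we have
$$K\gamma_m(D_2^\#)-D_+^\#\ge\gamma_m(\lambda),$$
and so $S_m^\#\ge c$. Lemma 3.4 completes the proof. $\square$

**Proof of theorem 1.3.B.** Choose $n_j$ so that the integers $M_j=\lceil n_j^{1/(2-\kappa)}\rceil$ increase strictly and $m(n_j)\ge16^jM_j$. On $A^{M_j}$ let $h_j=\min\{1,M_j^{-\kappa}D_2\}$, and let $U_n(h_j)$ be the U-statistic with kernel $h_j$. Define
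$$\nu(P)=Pf+\sum_{j\ge1}2^{-j}M_j^{-1/2}P^{M_j}h_j,\qquad T_n=\mathbb P_nf+\sum_{j:M_j\le n}2^{-j}M_j^{-1/2}U_n(h_j).$$
One observation changes $U_n(h_j)$ by at most $2M_j^{1-\kappa}/n$. So it changes the $j$th term of $\sqrt n\,T_n$ by at most $2^{1-j}n^{-\kappa}$. Thus $T$ has resistance $\kappa$.

Use the variance bound for U-statistics when $M_j\le n$, and bound the omitted terms directly when $M_j>n$. This gives
$$\sqrt n\,E_P\,|T_n-\nu(P)-(\mathbb P_n-P)f|\le\sum_j2^{-j}(P^{M_j}h_j)^{1/2}.$$
If $H(P_n,P_0)\to0$, then $P_n^{M_j}h_j\to P_0^{M_j}h_j=0$ for each $j$, so the right side tends to zero. Hence $T$ is Hellinger regular at $P_0$.

Under $P_0$ we have $T_n=\mathbb P_nf$ a.s. For $n=n_j$, therefore,
$$\sqrt m\,(T_m(X^\#)-T_n)\ge\sqrt m\,(\mathbb P_m^\#-\mathbb P_n)f+2^jU_m^\#(h_j).$$
Apply lemma 3.3 with resample size $M_j$, for which $\lambda\ge M_j^\kappa\ge1$. It shows that the mean of $U_m^\#(h_j)$ is bounded away from zero. Since $0\le U_m^\#(h_j)\le1$, the left side is not tight. So the bootstrap is not consistent. $\square$

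**Proof of corollary 1.1.** Take $\kappa=0$ or $1/2$. The last three rows are theorems 1.2 and 1.3 with $r_n\equiv1$. Note that $m^{2-\kappa}=O(n)$ then implies (3), and that $P\mapsto Pf$ is differentiable.

Necessity in the first row is theorem 1.3.A with $r_n^2=n^{\kappa-1}$. For sufficiency, replace the repetitions in the bootstrap sample by fresh draws from $P_0$. This gives an iid sample, at an expected cost of at most $m^2/(2n)=o(m^\kappa)$ changes. Resistance and lemma 3.1 then give (d) in the proof of theorem 1.2, with $b_n=\nu(P_0)$, and consistency follows. $\square$

**Proof of theorem 1.4.** Here $A_0=A$. Let
$$\omega_k=\inf\{m(n)^{3/2}/n:\ m(n)\ge k\},$$
so that $\omega_k\to\infty$. Use (4), with $S_n$ the indicator of the event
$$D_2^2\ge n\omega_n\quad\text{and}\quad2D_2^2\ge3(1-\eta/2)\,nD_+ .$$

Take any sequence $P_n\in\mathbf P_\eta$. By lemma 3.2, $D_2=ED_2+O_p(\sqrt n)$. Along a subsequence on which $ED_2/\sqrt n$ is bounded, the first condition fails with probability tending to one.

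Along a subsequence on which $ED_2/\sqrt n\to\infty$, we have $D_2/ED_2\to_p1$. Since $u_n(P_n)\le1-\eta$, lemma 3.2 also gives $ED_+\to\infty$, then $D_+/ED_+\to_p1$, and finally
$$\frac{2D_2^2}{3nD_+}\le1-\eta+o_p(1).$$
So the second condition fails with probability tending to one. This proves the uniform statement.

For the bootstrap sample, the conditional means of $D_2^\#$ and $D_+^\#$ are asymptotic to $m^2/(2n)$ and $m^3/(6n^2)$, because $m=o(n)$. Both tend to infinity, and each conditional variance is at most three times the corresponding mean. Hence
$$\frac{2(D_2^\#)^2}{3mD_+^\#}\to_p1,\qquad\frac{(D_2^\#)^2}{m\omega_m}\to_p\infty .$$
Thus $S_m^\#\to_p1$, and lemma 3.4 applies. $\square$

For theorem 1.5, let $\mathbf G$ be a countable bounded class and write
$$R_n(P,\mathbf G)=E_P\Big\|\sum_{i\le n}\sigma_i\delta_{X_i}\Big\|_{\mathbf G}.$$
Under $P$, the symmetrization inequalities (van der Vaart and Wellner (1996), lemmas 2.3.1 and 2.3.6) give
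$$\tfrac12E\|\mathbb X_n\|_{\mathbf G}\le n^{-1/2}R_n(P,\mathbf G)\le2E\|\mathbb X_n\|_{\mathbf G}+\|P\|_{\mathbf G}. \tag{5}$$

By Jensen's inequality, deleting terms chosen independently of the signs does not increase the expected norm. In particular,
$$R_n(P,\mathbf G)\ge(1-e^{-n\varepsilon/k})\,E\Big\|\sum_{j\le k}\sigma_j\delta_{x_j}\Big\|_{\mathbf G}\qquad\text{if }P\ge\frac\varepsilon k\sum_{j\le k}\delta_{x_j}. \tag{6}$$
To see this, generate the sample with labels and keep only the first occurrence of each label $j\ge1$. Then average, inside the norm, over which labels occur. Each occurs with probability $1-(1-\varepsilon/k)^n$.

**Proof of theorem 1.5.** Either condition implies that $\mathbf F$ is $P_0$-Donsker, and hence totally bounded in $L_2(P_0)$. Put
$$\mathbf F_\eta=\{f_1-f_2:\ f_1,f_2\in\mathbf F,\ \|f_1-f_2\|_{L_2(P_0)}<\eta\}.$$

Suppose that $H(P_n,P_0)\to0$ and $\mathbb X_n\Rightarrow\mathbb X_0$ under $P_n$. The variables $\|\mathbb X_n\|_{\mathbf F_\eta}$ converge in law and, by the Efron-Stein inequality, have bounded variances. So their means converge to $E\|\mathbb X_0\|_{\mathbf F_\eta}$, which tends to zero with $\eta$. By (5),
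$$\lim_{\eta\to0}\limsup_n\,n^{-1/2}R_n(P_n,\mathbf F_\eta)=0. \tag{a}$$
In particular, (a) holds for $P_n\equiv P_0$.

Conversely, (a) and $H(P_n,P_0)\to0$ imply $\mathbb X_n\Rightarrow\mathbb X_0$. Inequality (5) gives asymptotic equicontinuity, and the Lindeberg theorem gives the finite-dimensional limits.

Write $k=\lceil n\delta_n^2\rceil$.

*(ii) implies (i).* Let $p_n,p_0$ be densities with respect to $P_n+P_0$, and let $B_n=\{p_n\le4p_0\}$. Off $B_n$ we have $p_n\le4(\sqrt{p_n}-\sqrt{p_0})^2$. So the number $\xi$ of observations outside $B_n$ has mean at most $4k$. Since $w$ is nondecreasing and subadditive, these observations contribute at most
$$2Ew(\xi)\le2E(1+\xi/k)\,w(k)\le10\,w(k)$$
to $R_n(P_n,\mathbf F_\eta)$.

Color the observations independently and uniformly with four colors. Since $\frac14p_n1_{B_n}\le p_0$, those of a given color that lie in $B_n$ are distributed as a randomly thinned sample of size $n$ from $P_0$. Consequently
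$$R_n(P_n,\mathbf F_\eta)\le4R_n(P_0,\mathbf F_\eta)+10\,w(k),$$
and (a) follows.

*(i) implies (ii).* We may ignore the $n$ with $n\delta_n^2<1$, since then $w(k)\le1$. Choose $x_1,\dots,x_k$ attaining at least $w(k)/2$ in the definition of $w$. Let
$$P_n=(1-\varepsilon)P_0+\frac\varepsilon k\sum_j\delta_{x_j},\qquad\varepsilon=\delta_n^2/2 .$$
Then $H(P_n,P_0)\le\delta_n$, so (a) holds. Also $n\varepsilon/k\ge1/4$.

Approximate $\mathbf F$ by a finite $\eta$-net, of size $N(\eta)$ say, and apply (6) to $\mathbf F_\eta$. This gives
$$\tfrac12w(k)\le N(\eta)\sqrt k+(1-e^{-1/4})^{-1}R_n(P_n,\mathbf F_\eta).$$
Divide by $\sqrt n$, let $n\to\infty$, and then let $\eta\to0$. $\square$

**Proof of corollary 1.2.** Always $w(k)\le k$, and $w(k)\ge k/2$ if $\mathbf F$ shatters $k$ points. With theorem 1.5 this proves (i).

If $w(k)=O(\sqrt k)$, then $w(\lceil n\delta_n^2\rceil)=o(\sqrt n)$ for every $\delta_n\to0$. If instead $w(k_j)/\sqrt{k_j}\to\infty$, this fails along $n_j=\lfloor w(k_j)^2\rfloor$ for the choice $\delta_{n_j}^2=k_j/n_j$. This proves (ii).

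For (iii) it remains to show that a universal Donsker class has $w(k)=O(\sqrt k)$. If not, choose $k_j$ with $w(k_j)\ge4^j\sqrt{k_j}$. Let $Q_j$ be the empirical measure of $k_j$ points attaining at least $w(k_j)/2$, and put $P=\sum_{j\ge1}2^{-j}Q_j$. For $n=2^jk_j$, inequality (6) gives
$$n^{-1/2}R_n(P,\mathbf F)\ge\tfrac12(1-e^{-1})\,4^j2^{-j/2}\to\infty .$$
By (5), the means of $\|\mathbb X_n\|_{\mathbf F}$ under $P$ are unbounded. Their variances are bounded, so these variables are not tight, and $\mathbf F$ is not $P$-Donsker. $\square$
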